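\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem,geometry}
\usepackage[round]{natbib}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}

\title{Coherence and the Irreducible Bias of\\ Tail Value-at-Risk Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The empirical Tail Value-at-Risk (TVaR) at level $p$ underestimates its target by $p/\{2nf(\xi_p)\}$ to first order, where $f(\xi_p)$ is the density at the $p$-quantile. Several corrections have been proposed. We prove that this bias cannot be removed without giving up coherence, the property for which TVaR was adopted. No consistent estimator that is monotone, cash additive and averse to mean-preserving spreads of the data has bias $o(n^{-1})$ on an open set of smooth distributions. Moreover, among consistent coherent estimators whose leading bias stays within a constant multiple of the empirical one, the empirical TVaR is the least biased at every distribution. Both facts follow from a sharp information inequality for the bias. We then solve the problem for all spectral risk measures. The irreducible bias is exactly the contribution of the isolated points in the support of the mixing measure, and a coherent $L$-estimator removes all the rest. In particular, the Gini shortfall can be debiased coherently, however small its positive loading. Expectiles cannot.

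\medskip\noindent
\textbf{Keywords}: Expected shortfall, bias correction, coherent risk estimators, majorization, spectral risk measures
\end{abstract}

\section{Introduction}\label{sec:intro}

A capital requirement is obtained in two steps: a risk measure is chosen, and it is then estimated from data. For the first step, insurers and bank regulators have largely settled on Tail Value-at-Risk (TVaR), also called expected shortfall. A principal reason is that TVaR is coherent \citep{artzner}, so that it never penalizes diversification. Let $X$ be a loss with distribution function $F$, density $f$ and quantile function $Q=F^{-1}$, and write $\xi_p=Q(p)$. TVaR and its empirical estimator are
\[
T_p=\frac1{1-p}\int_p^1Q(u)\,\rd u,\qquad
\widehat T_{n,p}=\frac1{1-p}\int_p^1\widehat F_n^{-1}(u)\,\rd u,
\]
where $\widehat F_n$ is the empirical distribution function of independent copies $X_1,\dots,X_n$ of $X$.

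The second step introduces a systematic error in the unsafe direction. \citet{gsw} prove that, if $f$ is continuous and positive at $\xi_p$ and mild moment conditions hold, then
\begin{equation}\label{eq:gsw}
\E\big(\widehat T_{n,p}\big)-T_p=\ell_n+o(n^{-1}),\qquad \ell_n=-\frac{p}{2nf(\xi_p)}.
\end{equation}
They suggest estimating $\ell_n$ in order to reduce the bias, or adding a buffer that covers it. A first-order formula for the empirical tail mean, and a correction based on it, were given earlier by \citet{ko}. Bootstrap corrections were studied by \citet{kimhardy} and \citet{ahn}.

A separate line of work starts from the observation that the amount actually held as capital is the estimate. \citet{aichele25} therefore impose the coherence axioms on the estimator, viewed as a function of the data, and characterize the resulting \emph{coherent risk estimators}; see also \citet{kania}. The empirical TVaR is one of many. \citet{aichele26} compare six of them numerically and find that none is best in terms of fit, bias and safety together.

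The goal of this paper is to decide whether the two requirements can be met at once: can the term $\ell_n$ be removed by an estimator that remains coherent? The nonexistence of exactly unbiased estimators \citep{ko} does not settle this question, because bias $o(n^{-1})$ is easy to achieve when coherence is not required. Our answers are as follows.
\begin{enumerate}[label=(\arabic*)]
\item For TVaR, the term $\ell_n$ cannot be removed, nor even reduced by a fixed percentage at all smooth distributions. This holds for every consistent estimator that is monotone, cash additive and risk averse, a class much larger than that of symmetric coherent estimators. If a consistent coherent estimator improves on $|\ell_n|$ at a single distribution, then the asymptotic ratio of its bias to $\ell_n$ is unbounded over the others.
\item For a spectral risk measure $\int T_u\,\mu(\rd u)$, the irreducible bias is
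\[
-\frac1{2n}\sum_{p\text{ isolated in }\operatorname{supp}\mu}\mu\{p\}\,\frac{p}{f(\xi_p)}.
\]
Hence coherent debiasing is possible if and only if the support of $\mu$ has no isolated point in $(0,1)$.
\item The bias of an expectile cannot be removed coherently either.
\end{enumerate}
Coherence is known to conflict with qualitative robustness \citep{cont} and, outside the expectiles, with elicitability \citep{ziegel}. The results above establish a third conflict, with first-order unbiasedness. To our knowledge, no lower bound of this kind has appeared before.

The closest earlier idea is that of \citet{russo}, who showed that the expectation of the empirical tail mean preserves the increasing convex order and used this to bound the bias of that particular estimator. An ordering of distributions is not enough for our purpose, since TVaR itself respects it. We order \emph{samples} instead, by means of a perturbation that depends on the data. To control this dependence we average over a smooth prior and integrate by parts, a device borrowed from the van Trees inequality \citep{gill}.

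Section~\ref{sec:comment} explains the phenomenon through an exact calculation for $L$-estimators. Section~\ref{sec:main} contains the main results, Section~\ref{sec:ill} illustrates them, and Section~\ref{sec:concl} concludes. The proofs are in Appendix~\ref{app}.

\section{A commentary on coherent $L$-estimators}\label{sec:comment}

An $L$-estimator $\sum_ia_iX_{i:n}$ is coherent exactly when its weights are nonnegative, nondecreasing and sum to one \citep{aichele25}. Equivalently, it is a convex combination of $\widehat T_{n,k/n}$, $k=0,\dots,n-1$. For these estimators the obstruction can be seen at a fixed sample size.

Write
\[
L(u)=\int_u^1Q(v)\,\rd v,\qquad \widehat L_n(u)=\int_u^1\widehat F_n^{-1}(v)\,\rd v .
\]
Let $V_k$ have the Beta$(k,n-k)$ distribution, with $V_0=0$ and $V_n=1$. An observation $Q(v)$ is among the largest $n-k$ when at least $k$ of the other $n-1$ observations lie below it, which has probability $\mathbf P(V_k\le v)$. This gives a form of the classical formula for means of order statistics:
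\begin{equation}\label{eq:beta}
\E\widehat L_n(k/n)=\int_0^1Q(v)\,\mathbf P(V_k\le v)\,\rd v=\E L(V_k).
\end{equation}

Now replace $Q$ by $Q_t(u)=Q(u)+t(u-p)(2+p-3u)$, where $t>0$ is such that $Q_t$ is still increasing. Then $L(u)$ decreases by $t(1-u)(u-p)^2$, so that $T_p$ does not change. By \eqref{eq:beta}, however, $\E\widehat T_{n,k/n}$ decreases by
\[
\frac{tn}{n-k}\,\E\big[(1-V_k)(V_k-p)^2\big]=t\Big\{(m-p)^2+\frac{m(1-m)}{n+2}\Big\},\qquad m=\frac k{n+1}.
\]
Minimizing over real $m$, we find that every coherent $L$-estimator of $T_p$ satisfies
\begin{equation}\label{eq:finite}
\text{bias at }Q_t\ \le\ \text{bias at }Q\ -\ \frac t{n+2}\Big\{p(1-p)-\frac{(1-2p)^2}{4(n+1)}\Big\}.
\end{equation}
In comparison, $\ell_n$ decreases by $tp(1-p)/n$. At the regulatory values $n=250$ and $p=97.5\%$, the decrease in \eqref{eq:finite} is more than $95\%$ of this amount.

The calculation depends on the weights being fixed in advance. A bias correction would normally adapt to the data, for example by moving the probability level according to an estimate of $f(\xi_p)$. The next section shows that adaptation does not help.

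\section{Main results}\label{sec:main}

Let $\mu$ be a probability measure on $[0,1)$, and put $\nu(\rd u)=\mu(\rd u)/(1-u)$ and $\sigma(u)=\nu[0,u]$. The associated spectral risk measure \citep{kusuoka,acerbi} and its empirical estimator are
\[
\rho(Q)=\int T_u\,\mu(\rd u)=\int_0^1Q(u)\sigma(u)\,\rd u,\qquad
\widehat\rho_n=\int\widehat T_{n,u}\,\mu(\rd u).
\]
Let $\I$ be the set of \emph{isolated levels}, that is, of the points $p\in(0,1)$ such that $\mu\{p\}>0$ and $\mu(J\setminus\{p\})=0$ for some open interval $J\ni p$. Recalling that $Q'(p)=1/f(\xi_p)$, define
\begin{equation}\label{eq:ell}
\ell(Q)=-\frac12\sum_{p\in\I}p\,\mu\{p\}\,Q'(p).
\end{equation}
Both $\rho$ and $\ell$ are linear in $Q$, and we apply them also to differences of quantile functions. For TVaR we have $\mu=\delta_p$, $\I=\{p\}$ and $\ell(Q)=n\ell_n$.

Fix a baseline $Q_0$ that is nondecreasing, integrable and continuously differentiable on $(0,1)$. When discussing spectral risk measures, we assume the following tail condition.
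\begin{enumerate}[label={\rm(C)}]
\item\label{C} Either $Q_0'$ is bounded, or there are $C<\infty$ and $\gamma\in(0,1)$ such that
\[
Q_0'(u)\le C\{u(1-u)\}^{-1-\gamma}\quad\text{and}\quad\int_{(0,1)}\{u(1-u)\}^{-\gamma}\,\nu(\rd u)<\infty.
\]
\end{enumerate}
The statistical model consists of the smooth perturbations of the baseline:
\[
\M=\Big\{Q_0+g:\ g\in C^\infty[0,1],\ \inf_{(0,1)}(Q_0'+g')>0\Big\}.
\]
For $Q_0=0$, these are the distributions with a smooth positive density on a compact interval. For TVaR, condition \ref{C} also allows every Pareto baseline with a finite mean. We give $\M$ the topology of $C^\infty[0,1]$. It is then an open convex subset of a translated Fr\'echet space, so Baire's theorem applies: a \emph{meagre} set, meaning a countable union of nowhere dense sets, has dense complement.

We consider sequences of estimators $R_n:\mathbb R^n\to\mathbb R$ with the following properties.
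\begin{enumerate}[label={\rm(E$_{\arabic*}$)}]
\item\label{E1} \emph{Monotonicity and cash additivity}: $R_n$ is nondecreasing in each argument, and $R_n(x_1+a,\dots,x_n+a)=R_n(x)+a$.
\item\label{E2} \emph{Risk aversion}: $R_n(y)\le R_n(x)$ whenever $x$ majorizes $y$. That is, $x$ and $y$ have equal sums and, for each $k$, the sum of the $k$ largest entries of $x$ is at least that of $y$.
\item\label{E3} \emph{Consistency}: $R_n(X_1,\dots,X_n)\to\rho(Q)$ in probability for every $Q\in\M$.
\end{enumerate}
Condition \ref{E2} says that a mean-preserving spread of the data never lowers the capital. Together, \ref{E1} and \ref{E2} are the sample version of the axioms of \citet{mao}. Every symmetric convex function satisfies \ref{E2} \citep[Chapter~3]{marshall}, so every symmetric coherent estimator satisfies \ref{E1} and \ref{E2}. We make no assumption on the form of $R_n$, its variance or its rate of convergence. Its normalized bias is
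\[
b_n(Q)=n\big\{\E R_n(X_1,\dots,X_n)-\rho(Q)\big\}.
\]

Our basic result compares the bias at two distributions that have the same risk.

\begin{definition}\label{def}
A \emph{contraction at $p$ with slope $c>0$} is a function $\phi\in C_c^\infty(0,1)$ such that
\begin{enumerate}[label=(\alph*)]
\item $\phi(u)=c(u-p)$ near $p$, and $\int_0^p\phi=\int_p^1\phi=0$;
\item for some $s_1<p<s_2$, $\phi\ge0$ on $(0,s_1]\cup[p,s_2]$ and $\phi\le0$ on $[s_1,p]\cup[s_2,1)$.
\end{enumerate}
A \emph{neutral contraction} is a nonempty finite sum of contractions at levels $p\in\I$, supported in disjoint open intervals $J_p$ with $\mu(J_p\setminus\{p\})=0$.
\end{definition}

Adding a contraction to $Q$ concentrates the losses below $\xi_p$ and, separately, those above $\xi_p$, while preserving both partial means. It lowers the density at $\xi_p$. For a neutral contraction, $\rho(Q+\phi)=\rho(Q)$ and $\ell(\phi)<0$.

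\begin{theorem}[Information inequality]\label{thm:info}
Suppose that \ref{E1}--\ref{E3} hold, and let $\phi$ be a neutral contraction.
\begin{enumerate}[label={\rm(\roman*)}]
\item Let $O\subset\M$ be a nonempty open set with $O+\phi\subset\M$ and $\limsup_n\sup_O|b_n|<\infty$. There is a probability measure $\Pi$, compactly supported in $O$ and depending only on $O$ and $\phi$, such that
\begin{equation}\label{eq:info}
\limsup_{n\to\infty}\int\big\{b_n(Q+\phi)-b_n(Q)\big\}\,\Pi(\rd Q)\le\ell(\phi).
\end{equation}
\item If the $R_n$ are convex and $b_n(Q)=O(1)$ for each $Q\in\M$, then
\[
\limsup_{n\to\infty}\big\{b_n(Q+\phi)-b_n(Q)\big\}\le\ell(\phi)\qquad\text{whenever }Q,\,Q+\phi\in\M.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Ordering the two distributions suggests only the bound $0$ in \eqref{eq:info}. The strictly negative bound is the price of not knowing the quantile. Indeed,
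\[
\ell_n=-\frac{f(\xi_p)}{2(1-p)}\times\frac{p(1-p)}{nf(\xi_p)^2},
\]
and the second factor is the nonparametric Cram\'er--Rao bound for $\xi_p$. In the proof, $p(1-p)$ arises from an optimization over score functions.
\end{remark}

We can now state the main result of the paper. Its hypotheses are pointwise in $Q$, with no uniformity required.

\begin{theorem}[Irreducibility]\label{thm:main}
Suppose that $\I\neq\emptyset$, as is the case for TVaR, and that \ref{E1}--\ref{E3} hold.
\begin{enumerate}[label={\rm(\roman*)}]
\item The set of $Q\in\M$ at which $R_n$ has bias $o(n^{-1})$ is meagre.
\item Suppose that, for some $K<\infty$,
\begin{equation}\label{eq:K}
\limsup_{n\to\infty}|b_n(Q)|\le K|\ell(Q)|\qquad\text{for all }Q\in\M.
\end{equation}
Then $\liminf_nb_n(Q)\le\ell(Q)$ outside a meagre set, and in particular $K\ge1$. If the $R_n$ are convex, then
\[
\E R_n(X_1,\dots,X_n)-\rho(Q)\le\frac{\ell(Q)}n+o(n^{-1})\qquad\text{for every }Q\in\M.
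\]
\item If $\liminf_nb_n(Q)\ge0$ for all $Q\in\M$, then $\limsup_nb_n(Q)=\infty$ outside a meagre set.
\end{enumerate}
\end{theorem}

\begin{remark}
The proofs apply along any subsequence. Thus any consistent procedure that removes $\ell_n$ throughout $\M$, whether by resampling, density estimation or other means, violates \ref{E1} or \ref{E2} for all sufficiently large $n$. Part (iii) concerns buffers: a coherent estimator can be made asymptotically conservative only by overshooting by more than order $n^{-1}$.
\end{remark}

\begin{remark}
Convex estimators need not be assumed symmetric. Averaging over permutations preserves \ref{E1}, convexity and the bias. It also preserves \eqref{eq:cons} below, which is the only consequence of consistency that we use.
\end{remark}

The next theorem shows that the lower bound is attained for every spectral risk measure.

\begin{theorem}[Attainability]\label{thm:attain}
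For every $Q\in\M$,
\begin{equation}\label{eq:plug}
n\big\{\E\widehat\rho_n-\rho(Q)\big\}\to-\frac12\int_{(0,1)}u\,Q'(u)\,\mu(\rd u).
\end{equation}
Furthermore, there are coherent $L$-estimators $R_n^*\ge\widehat\rho_n$, with weights depending only on $\mu$ and $n$, that satisfy \ref{E1}--\ref{E3} and
\[
\E R_n^*-\rho(Q)=\frac{\ell(Q)}n+o(n^{-1})\qquad\text{for every }Q\in\M.
\]
If $\mu$ has finite support, then $R_n^*=\widehat\rho_n$.
\end{theorem}

It follows that $\E|R_n^*-\widehat\rho_n|=O(n^{-1})$, so the correction leaves the limiting distribution unchanged. Combining the last two theorems gives a complete classification.

\begin{corollary}\label{cor}
For a spectral risk measure, the following are equivalent.
\begin{enumerate}[label={\rm(\alph*)}]
\item The support of $\mu$ has no isolated point in $(0,1)$.
\item Some consistent sequence of coherent $L$-estimators has bias $o(n^{-1})$ throughout $\M$.
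\item Some sequence satisfying \ref{E1}--\ref{E3} has bias $o(n^{-1})$ on a nonmeagre subset of $\M$.
\end{enumerate}
\end{corollary}

Finally, the obstruction extends beyond the spectral class. For $\beta\in(1/2,1)$, the $\beta$-expectile is the solution $z$ of $\beta\,\E(X-z)_+=(1-\beta)\,\E(z-X)_+$. Expectiles are both coherent and elicitable, and have been discussed as alternatives to TVaR \citep{ziegel}.

\begin{theorem}\label{thm:exp}
Let $\rho$ be the $\beta$-expectile, $\beta\in(1/2,1)$. No sequence of convex estimators satisfying \ref{E1}--\ref{E3} has bias $o(n^{-1})$ at every point of a nonempty open subset of $\M$.
\end{theorem}

\section{Analytical illustrations}\label{sec:ill}

The calculations in this section use the relation
\begin{equation}\label{eq:local}
n\big\{\E\widehat L_n(u)-L(u)\big\}\to-\tfrac12u(1-u)Q'(u),
\end{equation}
which holds locally uniformly on $(0,1)$ and is established in the proof of Theorem~\ref{thm:attain}.

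\subsection{Shifting the probability level}

The estimator $\widehat T_{n,p+a/n}$ is coherent, and as an estimator of $T_p$ it has
\[
b_n(Q)\to\frac{a\,(T_p-\xi_p)}{1-p}-\frac p{2f(\xi_p)}.
\]
For the Pareto distribution $F(x)=1-x^{-\alpha}$ with $\alpha>1$, the limit vanishes when $a=p(\alpha-1)/(2\alpha)$. A coherent estimator can therefore be tuned to one distribution, and the meagre set in Theorem~\ref{thm:main}(i) need not be empty. The ratio of the limit to $\ell(Q)$ is unbounded on $\M$, as part (ii) requires. Thus hypothesis \eqref{eq:K} cannot be dropped.

\subsection{Giving up risk aversion}

With $h=n^{-1/3}$, let
\[
\widetilde T_n=\widehat T_{n,p}+\frac p{2nh^2}\Big\{\int_{p+h}^{p+2h}\widehat F_n^{-1}(u)\,\rd u-\int_p^{p+h}\widehat F_n^{-1}(u)\,\rd u\Big\}.
\]
The expression in braces has mean $h^2Q'(p)+o(h^2)+O(n^{-1})$, so $\widetilde T_n$ has bias $o(n^{-1})$ throughout $\M$. For large $n$ its weights are nonnegative and sum to one. It is therefore monotone, cash additive and positively homogeneous, and it is consistent. Among the coherence axioms, it fails only subadditivity.

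\subsection{The Gini shortfall}

The Gini shortfall of \citet{furman} adds to TVaR a multiple $\lambda\in(0,1/2]$ of the tail Gini mean difference. Its mixing measure is
\[
\mu(\rd u)=(1-2\lambda)\,\delta_p(\rd u)+\frac{4\lambda(1-u)}{(1-p)^2}\,\one_{(p,1)}(u)\,\rd u .
\]
For small $\lambda$, almost all of the mass is in the atom. That atom is not isolated, so by Corollary~\ref{cor} the whole leading bias can be removed coherently.

To see how, let $\kappa(v)=60(6v^2-6v+1)\one_{[0,1]}(v)$, whose moments of orders $0$, $1$ and $2$ are $0$, $0$ and $2$. On $(p,1)$, the measure $\nu$ has the constant density $4\lambda/(1-p)^2$. Subtract from it
\[
\frac{p(1-2\lambda)}{2nh^3}\,\kappa\Big(\frac{u-p}h\Big),\qquad h=n^{-1/4}.
\]
This raises the mean of $\int\widehat L_n\,\rd\nu$ by $p(1-2\lambda)Q'(p)/(2n)+o(n^{-1})$, which cancels the contribution of the atom to \eqref{eq:plug}. The modified density is nonnegative once $h\le1-p$ and $2\lambda nh^3\ge15p(1-2\lambda)(1-p)^2$. The sample size needed for this grows without bound as $\lambda\downarrow0$, in agreement with the impossibility at $\lambda=0$.

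\section{Conclusions}\label{sec:concl}

The term $-p/\{2nf(\xi_p)\}$ was derived as a property of one estimator. We have shown that it is a limit for all consistent estimators that are monotone, cash additive and risk averse. The empirical TVaR attains this limit, and an analyst who removes its leading bias must give up coherence of the reported figure. For spectral risk measures in general, the conflict is caused precisely by isolated levels.

Apart from \eqref{eq:finite}, our results are asymptotic and concern independent observations. For estimators that are risk averse but not convex, the comparison in Theorem~\ref{thm:main}(ii) is proved only outside a meagre set. Theorem~\ref{thm:exp} shows that the method reaches beyond spectral risk measures, but we do not have a classification of all law-invariant coherent risk measures.

\appendix
\section{Technical proofs}\label{app}

Let $U_1,\dots,U_n$ be independent and uniform on $(0,1)$, with order statistics $U_{i:n}$. For a function $G$ on $(0,1)$, write
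\[
\Pn G=\frac1n\sum_{i=1}^nG(U_i),\qquad R_n[G]=R_n\big(G(U_1),\dots,G(U_n)\big).
\]
Integrals without a stated measure are with respect to Lebesgue measure. Condition \ref{E1} implies
\begin{equation}\label{eq:lip}
|R_n[G]-R_n[H]|\le\|G-H\|_\infty .
\end{equation}
It also gives $|R_n(x)|\le|R_n(0)|+\max_i|x_i|$. Hence each $b_n$ is finite and continuous on $\M$. Any two members of $\M$ differ by a bounded function, so \eqref{eq:lip} and \ref{E3} yield
\begin{equation}\label{eq:cons}
R_n[Q_1]-R_n[Q_2]\to\rho(Q_1)-\rho(Q_2)\quad\text{in }L^2,\qquad Q_1,Q_2\in\M.
\end{equation}
By a \emph{score} we mean a bounded measurable function on $(0,1)$ that vanishes near $0$ and $1$ and has integral zero.

We need three lemmas. The first supplies contractions.

\begin{lemma}\label{lem:exist}
For any $p\in(0,1)$ and $c,\delta>0$, there are contractions at $p$ with slope $c$ and $-\delta\le\phi'\le c$, supported in arbitrarily small neighborhoods of $p$.
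\end{lemma}

\begin{proof}
Take an odd $\phi_0\in C_c^\infty(\mathbb R)$ that equals $cv$ for $v$ near $0$ and consists on $[0,\infty)$ of a nonnegative bump followed by a nonpositive bump of the same area. By letting the first bump descend slowly and making the second one wide, we can ensure $-\delta\le\phi_0'\le c$. Put $\phi(u)=r\phi_0((u-p)/r)$ with $r$ small.
\end{proof}

A contraction preserves the two partial means of the distribution, but not those of a sample. The second lemma repairs this and, at the same time, moves the dividing point to a location that depends on the sample.

Let $\phi$ be a contraction at $p$ with slope $c$, and put $\omega_1=\one_{(0,p]}$ and $\omega_2=\one_{(p,1)}$. We call $h_0,h_1,h_2\in C_c^\infty(0,1)$ \emph{companions} of $\phi$ if their supports lie in the open set $\{\phi\ne0\}\cup\{p\}$ and
\begin{itemize}
\item $\operatorname{supp}h_1\subset(0,p)$, $\operatorname{supp}h_2\subset(p,1)$, and $\int h_1=\int h_2=1$;
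\item $h_0=1$ near $p$, and $\int h_0\omega_1=\int h_0\omega_2=0$.
\end{itemize}
Companions exist: to obtain $h_0$, subtract multiples of $h_1$ and $h_2$ from a cutoff function.

\begin{lemma}\label{lem:contr}
Let $\chi$ be a score, and define the scores $\psi_0=-c\chi$, $\psi_1=-\phi\omega_1$ and $\psi_2=-\phi\omega_2$. There are events $\Omega_n$, whose complements have exponentially small probability, and uniformly bounded random variables $\epsilon_j=\Pn\psi_j+Z_j$, $j=0,1,2$, with the following properties.
\begin{enumerate}[label={\rm(\alph*)}]
\item On $\Omega_n$, the function $\Phi=\phi+\sum_j\epsilon_jh_j$ satisfies $\sum_{i>k}\Phi(U_{i:n})\le0$ for all $k$, with equality for $k=0$.
\item $\E\epsilon_j^4=O(n^{-2})$ and $\E Z_j^2=O(n^{-2})$.
\item The limits $z_j=\lim_nn\E Z_j$ exist. If $\sigma=\sigma_1\omega_1+\sigma_2\omega_2$ on the support of $\phi$, with constants $\sigma_1,\sigma_2$ and $w=\sigma_2-\sigma_1$, then
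\begin{equation}\label{eq:cancel}
\sum_{j=0}^2\Big\{\int h_j\psi_j\sigma+z_j\int h_j\sigma\Big\}=-\frac{cw}2\int\chi^2.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $d>0$ such that $\phi(u)=c(u-p)$, $h_0=1$ and $h_1=h_2=0$ on $[p-d,p+d]$. For $j=1,2$, consider the centered sample means
\[
t=\Pn\chi,\qquad A_j=\Pn(\phi\omega_j),\qquad D_j=\Pn(h_0\omega_j),\qquad H_j=\Pn h_j-1.
\]
Let $\Omega_n$ be the event that all of them are at most $\eta_0$ in absolute value, where $\eta_0<\min(d,1/2)$ is a small constant. By Hoeffding's inequality, $\mathbf P(\Omega_n^c)$ is exponentially small. Off $\Omega_n$, set all $\epsilon_j=0$. On $\Omega_n$, put $\tau=p+t$ and
\[
\Delta=\frac cn\sum_{i=1}^n|U_i-\tau|\,\one\{U_i\text{ lies between }p\text{ and }\tau\}\in[0,c|t|],
\]
and define
\begin{equation}\label{eq:eps}
\epsilon_0=-ct,\qquad
\epsilon_1=\frac{-A_1+ctD_1+\Delta}{1+H_1},\qquad
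\epsilon_2=\frac{-A_2+ctD_2-\Delta}{1+H_2}.
\end{equation}

(a) On $[p-d,p+d]$ we have $\Phi(u)=c(u-\tau)$. Outside this interval, $|\phi|$ is bounded away from zero on the supports of the $h_j$, so $\Phi$ has the same sign as $\phi$ if $\eta_0$ is small. Thus, on each of $(0,\tau]$ and $(\tau,1)$, the function $\Phi$ is first nonnegative and then nonpositive. Moreover,
\begin{align*}
\Pn(\Phi\one_{(0,\tau]})&=A_1-ctD_1+\epsilon_1(1+H_1)-\Delta=0,\\
\Pn(\Phi\one_{(\tau,1)})&=A_2-ctD_2+\epsilon_2(1+H_2)+\Delta=0.
\end{align*}
A finite sequence that sums to zero, and is first nonnegative and then nonpositive, has nonpositive tail sums. Applying this to the two blocks proves (a).

(b) We have $|\epsilon_j|\le C(|t|+|A_1|+|A_2|)$, which gives the first bound. Let $\alpha_n(v)=\sqrt n\,(\Pn\one_{(0,v]}-v)$ be the uniform empirical process. It is asymptotically equicontinuous, and all moments of $\|\alpha_n\|_\infty$ are bounded in $n$ by the Dvoretzky--Kiefer--Wolfowitz inequality \citep[see][]{sw}. On $\Omega_n$,
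\[
n\Delta=cn\int_p^\tau\big(\Pn\one_{(0,v]}-\Pn\one_{(0,p]}\big)\rd v
=\frac c2\,nt^2+c\sqrt n\int_p^\tau\{\alpha_n(v)-\alpha_n(p)\}\,\rd v .
\]
The last term tends to zero in probability and is at most $2c\sqrt n|t|\,\|\alpha_n\|_\infty$ in absolute value. Hence it tends to zero in $L^2$. By \eqref{eq:eps}, on $\Omega_n$,
\[
Z_0=0,\qquad Z_1=-\epsilon_1H_1+ctD_1+\Delta,\qquad Z_2=-\epsilon_2H_2+ctD_2-\Delta.
\]
The $Z_j$ are bounded off $\Omega_n$, so the second bound follows.

(c) For $j=1,2$ we have $-\epsilon_jH_j=A_jH_j-Z_jH_j$ and $n\E|Z_jH_j|\to0$. Therefore $z_0=0$ and
\[
z_1=\int\phi h_1+c\int\chi h_0\omega_1+\frac c2\int\chi^2,\qquad
z_2=\int\phi h_2+c\int\chi h_0\omega_2-\frac c2\int\chi^2 .
\]
On the other hand, $\int h_j\sigma=\sigma_j$ for $j=1,2$, and
\[
\sum_{j=0}^2\int h_j\psi_j\sigma=-\sum_{j=1}^2\sigma_j\Big\{\int\phi h_j+c\int\chi h_0\omega_j\Big\}.
\]
Adding these expressions gives \eqref{eq:cancel}.
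\end{proof}

The constants in this proof depend only on $c$, on upper bounds for the supremum norms of $\phi,\chi,h_j$, and on lower bounds for $d$ and for $|\phi|$ on the supports of the $h_j$ outside $[p-d,p+d]$.

The third lemma shows that a bias of order $n^{-1}$ determines the covariance of the estimator with every score. Here $\rho$ may be a spectral risk measure or an expectile. In both cases there is a probability density $\sigma_Q$ such that
\[
\rho(Q+\eta k)=\rho(Q)+\eta\int k\sigma_Q+o(\eta),\qquad k\in C^\infty[0,1].
\]
In the spectral case $\sigma_Q=\sigma$, and for expectiles see \eqref{eq:expder}. For a score $\psi$, put
\[
\Psi(u)=\int_0^u\psi,\qquad \Gamma(Q,\psi)=-\int\Psi\,Q'\sigma_Q .
\]

\begin{lemma}\label{lem:cov}
Suppose that \ref{E1} and \ref{E3} hold, and that $|b_n|\le C_0$ on an open set $O\subset\M$ for all large $n$. Then, for $Q_1,Q_2\in O$ and every score $\psi$,
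\[
n\,\E\big[(R_n[Q_1]-R_n[Q_2])\,\Pn\psi\big]\to\Gamma(Q_1,\psi)-\Gamma(Q_2,\psi).
\]
Let $I\subset(0,1)$ be a compact interval outside which $\psi$ vanishes. For $n>\|\psi\|_\infty$, the left-hand side is bounded in terms of $\|\psi\|_\infty$, $\|Q_1-Q_2\|_\infty$ and $\sup_I(Q_1'+Q_2')$ only.
\end{lemma}

\begin{proof}
Fix $K>0$ and put $\eta=K/n$, with $n$ so large that $\eta\|\psi\|_\infty<1$. Let $G_\eta$ be the inverse of $u\mapsto u+\eta\Psi(u)$. The variables $G_\eta(U_i)$ have density $1+\eta\psi$. With $\Lambda=\prod_i\{1+\eta\psi(U_i)\}$, it follows that
\begin{equation}\label{eq:tilt}
\E\big[R_n[Q](\Lambda-1)\big]=\E R_n[Q\circ G_\eta]-\E R_n[Q].
\end{equation}
The map $G_\eta$ is the identity outside $I$, and $G_\eta(u)=u-\eta\Psi(u)+O(\eta^2)$ uniformly. Hence $\|Q\circ G_\eta-Q+\eta\Psi Q'\|_\infty=o(\eta)$.

Let $Q\in O$ and $\delta>0$, and choose $k\in C^\infty[0,1]$ with $\|k+\Psi Q'\|_\infty\le\delta$. By \eqref{eq:lip}, replacing $Q\circ G_\eta$ by $Q+\eta k$ changes \eqref{eq:tilt} by at most $\delta\eta+o(\eta)$. For large $n$ we have $Q+\eta k\in O$, so both expectations are then within $C_0/n$ of the corresponding values of $\rho$. Letting $n\to\infty$ and then $\delta\to0$, we obtain
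\begin{equation}\label{eq:tilt2}
\limsup_{n\to\infty}\Big|\eta^{-1}\E\big[R_n[Q](\Lambda-1)\big]-\Gamma(Q,\psi)\Big|\le\frac{2C_0}K .
\end{equation}

Next, expand the product to write $\eta^{-1}(\Lambda-1)=n\Pn\psi+Y_n$. Its terms are orthogonal. With $v=\int\psi^2$, this gives
\[
\E Y_n=0,\qquad \E Y_n^2=\eta^{-2}\sum_{j\ge2}\binom nj(\eta^2v)^j\le\tfrac12K^2v^2e^{K^2v/n}.
\]
By \eqref{eq:cons}, $\E[(R_n[Q_1]-R_n[Q_2])Y_n]\to0$. Applying \eqref{eq:tilt2} to $Q_1$ and $Q_2$ and letting $K\to\infty$ proves the limit.

For the bound, take $K=1$. By \eqref{eq:lip}, the absolute value of \eqref{eq:tilt} is at most $\eta\|\psi\|_\infty\sup_IQ'$. The term involving $Y_n$ is at most $\|Q_1-Q_2\|_\infty(\E Y_n^2)^{1/2}$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:info}]
(i) Write $\phi=\sum_p\phi_p$, where $\phi_p$ has slope $c_p$. For each of these finitely many levels, choose companions of $\phi_p$ and a score $\chi_p$, and apply Lemma~\ref{lem:contr}. List the resulting objects for all levels together as $h_j,\psi_j,\epsilon_j,Z_j,z_j$, $j=1,\dots,N$, and let $\Omega_n$ be the intersection of the corresponding events.

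Fix $Q\in O$ and put $Q_\theta=Q+\sum_j\theta_jh_j$ for $\theta\in\mathbb R^N$. Let $\pi$ be a smooth probability density on $\mathbb R^N$, with compact support so small that $Q_\theta\in O$ on it. Let $\Pi$ be the image of $\pi$ under $\theta\mapsto Q_\theta$. It does not depend on the scores $\chi_p$.

\emph{Step 1: ordering the samples.} Let $\Phi=\phi+\sum_j\epsilon_jh_j$. For $\theta\in\operatorname{supp}\pi$, the numbers $y_i=(Q_\theta+\phi)(U_{i:n})$ are nondecreasing in $i$. Put $x_i=y_i-\Phi(U_{i:n})=Q_{\theta-\epsilon}(U_{i:n})$. By Lemma~\ref{lem:contr}(a), on $\Omega_n$ we have $\sum_{i>k}x_i\ge\sum_{i>k}y_i$ for all $k$, with equality for $k=0$. Thus $x$ majorizes $y$, and \ref{E2} gives
\begin{equation}\label{eq:order}
R_n[Q_\theta+\phi]\le R_n[Q_{\theta-\epsilon}]\qquad\text{on }\Omega_n .
\end{equation}
Off $\Omega_n$, the two sides differ by a bounded amount.

\emph{Step 2: smoothing.} Define the random function
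\[
S_n(\zeta)=\int\big(R_n[Q_{\theta+\zeta}]-R_n[Q]\big)\pi(\theta)\,\rd\theta
=\int\big(R_n[Q_\theta]-R_n[Q]\big)\pi(\theta-\zeta)\,\rd\theta .
\]
By \eqref{eq:lip}, its derivatives of order at most three are bounded on bounded sets, uniformly in $n$ and in the sample. By \eqref{eq:cons} and the linearity of $\rho$,
\[
W_j:=\partial_jS_n(0)\to\int h_j\sigma\quad\text{and}\quad\partial_j\partial_kS_n(0)\to0\qquad\text{in }L^2.
\]
Integrate \eqref{eq:order} against $\pi$, take expectations, and use $\rho(\phi)=0$. This yields
\begin{equation}\label{eq:taylor}
\int\{b_n(Q_\theta+\phi)-b_n(Q_\theta)\}\pi(\theta)\,\rd\theta
\le n\E\{S_n(-\epsilon)-S_n(0)\}+o(1)
=-\sum_jn\E(\epsilon_jW_j)+o(1).
\end{equation}
In the last step we used Taylor's formula and Lemma~\ref{lem:contr}(b). The second-order terms vanish because $n|\epsilon|^2$ is bounded in $L^2$, and the remainder vanishes because $n\E|\epsilon|^3\to0$.

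\emph{Step 3: computing the limit.} Let the index $j$ belong to the level $p$. On $J_p$, the function $\sigma$ is constant except for a jump $w_p=\mu\{p\}/(1-p)$ at $p$. Since $W_j=-\int(R_n[Q_\theta]-R_n[Q])\,\partial_j\pi(\theta)\,\rd\theta$, Lemma~\ref{lem:cov}, dominated convergence and two integrations by parts give
\[
n\E(W_j\Pn\psi_j)\to-\int\Gamma(Q_\theta,\psi_j)\,\partial_j\pi(\theta)\,\rd\theta
=-\int\Psi_jh_j'\sigma
=\int h_j\psi_j\sigma+w_p\,h_j(p)\Psi_j(p).
\]
Also $n\E(W_jZ_j)\to z_j\int h_j\sigma$, because $nZ_j$ is bounded in $L^2$. Only one of the three companions is nonzero at $p$, and for that one $h_j(p)\Psi_j(p)=-c_p\int_0^p\chi_p$. By \eqref{eq:cancel}, the right-hand side of \eqref{eq:taylor} therefore converges to
\begin{equation}\label{eq:var}
\sum_pc_pw_p\Big\{\int_0^p\chi_p+\frac12\int\chi_p^2\Big\}.
\end{equation}

Scores are dense among the functions in $L^2(0,1)$ with integral zero, so we may let $\chi_p\to p-\one_{(0,p]}$. The expression in braces then tends to $-p(1-p)/2$, and \eqref{eq:var} tends to $-\frac12\sum_pp\,\mu\{p\}c_p=\ell(\phi)$. This proves \eqref{eq:info}.

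(ii) Each $b_n$ is now convex on $\M$, since $\rho$ is linear. The convex function $\sup_nb_n$ is finite, and by Baire's theorem it is bounded above on some nonempty open set. By convexity, it is bounded above near every point of $\M$. The inequality $b_n(Q+g)\ge2b_n(Q)-b_n(Q-g)$ then shows that the $b_n$ are uniformly bounded near every point. A locally uniformly bounded family of convex functions is equicontinuous. It remains to apply (i) to arbitrarily small neighborhoods $O$ of $Q$ and to use equicontinuity at $Q$ and at $Q+\phi$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
(i) The set $\mathcal Z=\{Q:b_n(Q)\to0\}$ is Borel, and so has the Baire property. If it is not meagre, then $O_0\setminus\mathcal Z$ is meagre for some nonempty open set $O_0$. Take a neutral contraction $\phi$, multiplied by a constant so small that $O_1=O_0\cap(O_0-\phi)$ is nonempty. The relatively closed sets
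\[
\big\{Q\in O_1:\ |b_n(Q)|+|b_n(Q+\phi)|\le|\ell(\phi)|/2\ \text{ for all }n\ge m\big\},\qquad m\ge1,
\]
cover $O_1$ up to a meagre set. Hence one of them contains a nonempty open set $O$. Theorem~\ref{thm:info}(i) gives $-|\ell(\phi)|/2\le\ell(\phi)$, which is impossible because $\ell(\phi)<0$.

(ii) We first note that, for any $Q_1\in\M$ and $\delta>0$, there is a neutral contraction $\phi$ with
\begin{equation}\label{eq:flat}
Q_1-\phi\in\M\qquad\text{and}\qquad|\ell(Q_1-\phi)|<\delta.
\end{equation}
Indeed, choose finitely many levels that account for all but less than $\delta/2$ of the convergent series \eqref{eq:ell}. At each of them, apply Lemma~\ref{lem:exist} with a slope $c_p$ slightly smaller than $Q_1'(p)$, and with a support so small that $Q_1'>c_p$ on it.

If the $R_n$ are convex, then Theorem~\ref{thm:info}(ii), \eqref{eq:K} and \eqref{eq:flat} give
\[
\limsup_nb_n(Q_1)\le K\delta+\ell(\phi)\le\ell(Q_1)+(K+1)\delta .
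\]
Letting $\delta\to0$ proves the assertion in this case.

In general, the set $\{\liminf_nb_n>\ell\}$ is the union of the closed sets
\[
\mathcal A_m=\{Q:\ b_n(Q)\ge\ell(Q)+1/m\ \text{ for all }n\ge m\}.
\]
Suppose that some $\mathcal A_m$ has an interior point $Q_1$, and take $\phi$ as in \eqref{eq:flat}. The set of $Q\in\M$ with $Q+\phi\in\operatorname{int}\mathcal A_m$ and $|\ell(Q)|<\delta$ is open and nonempty. By \eqref{eq:K} and Baire's theorem, it contains a nonempty open set $O$ on which the $b_n$ are uniformly bounded. Theorem~\ref{thm:info}(i) and Fatou's lemma give
\[
\ell(\phi)-\delta+\frac1m\le\limsup_n\int b_n(Q+\phi)\,\Pi(\rd Q)\le\ell(\phi)+K\delta .
\]
This fails for small $\delta$. Hence every $\mathcal A_m$ is nowhere dense.

(iii) Suppose that the set on which $\sup_n|b_n|<\infty$ is not meagre. Then $\sup_n|b_n|\le C_0$ on some nonempty open set $O_0$. Fix $Q_1\in O_0$. By Lemma~\ref{lem:exist}, with $c$ large and $\delta<\inf Q_1'$, there is a neutral contraction with $Q_1+\phi\in\M$ and $\ell(\phi)<-C_0-1$. By the hypothesis and Baire's theorem, there are a nonempty open set $O\subset O_0\cap(\M-\phi)$ and an integer $m$ such that $b_n(Q+\phi)\ge-1$ for $Q\in O$ and $n\ge m$. Theorem~\ref{thm:info}(i) gives $-1-C_0\le\ell(\phi)$, a contradiction. Thus $b_n(Q)$ is unbounded outside a meagre set. Since it is bounded below at each $Q$, the assertion follows.
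\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:attain}]
\emph{Step 1: the empirical estimator.} The function $\widehat L_n$ is linear between the points $k/n$. By \eqref{eq:beta}, $\E\widehat L_n(u)=\E L(V)$, where $V=V_k$ and $k\in\{\lfloor nu\rfloor,\lfloor nu\rfloor+1\}$ is chosen at random with mean $nu$. With $\vartheta=nu-\lfloor nu\rfloor$, the moments of the beta distribution give
\[
\E V=u,\qquad
\operatorname{Var}V=\frac{u(1-u)}{n+1}+\frac{\vartheta(1-\vartheta)}{n(n+1)}\le\frac{2u(1-u)}n,\qquad
\E(V-u)^4=O(n^{-2}).
\]
The function $L$ is continuous on $[0,1]$, and $L''=-Q'$ is continuous on $(0,1)$. For any $\delta>0$, the remainder in its second-order expansion at $u$ is thus at most $\delta(v-u)^2+C_\delta(v-u)^4$, locally uniformly in $u$. This proves \eqref{eq:local}.

Since $L$ is concave, $L(u)-\E L(V)\ge0$. If $Q'$ is bounded, this difference is at most $\|Q'\|_\infty u(1-u)/n$. In the other case of \ref{C}, put $L_\gamma(u)=u^{1-\gamma}+(1-u)^{1-\gamma}$. Then $C_1L_\gamma-L$ is concave for some constant $C_1$. Apply the inequality
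\[
x^{1-\gamma}\ge x\{1-\gamma(x-1)\}=1+(1-\gamma)(x-1)-\gamma(x-1)^2,\qquad x\ge0,
\]
to $V/u$ and to $(1-V)/(1-u)$. We obtain
\[
L(u)-\E L(V)\le C_1\{L_\gamma(u)-\E L_\gamma(V)\}\le\frac{C_2}n\{u(1-u)\}^{-\gamma}.
\]
In both cases, dominated convergence with respect to $\nu$ yields \eqref{eq:plug}. An atom at $0$ contributes the sample mean, which is unbiased.

For consistency, recall that $\widehat T_{n,u}\le\xi_u+\{n(1-u)\}^{-1}\sum_i(X_i-\xi_u)_+$ for $u\in(0,1)$. Integration against $\mu$ bounds $\widehat\rho_n$ from above by an average of independent, identically distributed, integrable variables with mean $\rho(Q)$. The nonnegative gap has mean tending to zero by \eqref{eq:plug}. Hence $\widehat\rho_n\to\rho(Q)$ in $L^1$.

\emph{Step 2: the correction.} Let $\mathcal N$ be the set of nonisolated points of $\operatorname{supp}\mu$ in $(0,1)$, so that $\mu$ restricted to $(0,1)$ is carried by $\I\cup\mathcal N$. For $m\ge4$, split $[1/m,1-1/m)$ into half-open intervals $I$ of length $m^{-2}$. Let $I^+$ be the open $m^{-2}$-neighborhood of $I$.

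If $I$ meets $\mathcal N$, then $I^+$ contains infinitely many points of the support. It therefore contains three disjoint closed intervals of positive $\nu$-measure. Draw $u_1,u_2,u_3$ independently from the normalized restrictions of $\nu$ to these intervals. For a continuous function $G$, let $\mathcal D_I(G)$ be the mean of the second divided difference
\[
\sum_{i=1}^3\frac{G(u_i)}{\prod_{j\ne i}(u_i-u_j)}.
\]
Define
\[
\mathcal D_m(G)=-\sum_{I:\,I\cap\mathcal N\ne\emptyset}a_I\,\mathcal D_I(G),\qquad a_I=\int_{I\cap\mathcal N}u\,\mu(\rd u).
\]
The three intervals are at positive distances from one another, so $\mathcal D_m(G)=\int Gq_m\,\rd\nu$ for a bounded function $q_m$. Moreover, $\mathcal D_m$ vanishes on affine functions and is nonnegative on concave ones.

By the mean value theorem for divided differences and the continuity of $Q'$, we have $\mathcal D_m(L)=\frac12\sum_Ia_IQ'(v_I)$ for some $v_I\in I^+$. For $u\in I$, $|v_I-u|\le2m^{-2}$ and $v_I(1-v_I)\ge u(1-u)/4$. Condition \ref{C} and dominated convergence therefore give
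\begin{equation}\label{eq:Dm}
\mathcal D_m(L)\to\frac12\int_{\mathcal N}u\,Q'(u)\,\mu(\rd u)\qquad\text{as }m\to\infty.
\end{equation}

Let $m=m(n)\to\infty$ so slowly that $\|q_m\|_\infty\le\sqrt n$. For the finitely many $n$ at which this is not possible, use no correction. The measure $\mu_n=(1+q_m/n)\mu$ is nonnegative. It has mass one, because $\int q_m\,\rd\mu$ is the value of $\mathcal D_m$ at $u\mapsto1-u$. Hence
\[
R_n^*=\int\widehat T_{n,u}\,\mu_n(\rd u)=\widehat\rho_n+\frac1n\,\mathcal D_m(\widehat L_n)
\]
is a coherent $L$-estimator, and $R_n^*\ge\widehat\rho_n$ since $\widehat L_n$ is concave. Finally, $\E\widehat L_n\le L$ implies
\[
\big|\E\mathcal D_m(\widehat L_n)-\mathcal D_m(L)\big|\le\|q_m\|_\infty\int(L-\E\widehat L_n)\,\rd\nu=O(n^{-1/2}).
\]
Adding \eqref{eq:plug} and \eqref{eq:Dm} gives $n\{\E R_n^*-\rho(Q)\}\to\ell(Q)$. Consistency follows from $\E|R_n^*-\widehat\rho_n|=O(n^{-1})$. If $\mu$ has finite support, then $\mathcal N=\emptyset$ and there is no correction.
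\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:exp}]
The dividing level now depends on the distribution, so we use an infinitesimal version of the argument for Theorem~\ref{thm:info}.

\emph{Step 1: derivatives.} Define $p=p(Q)$ by $Q(p)=\rho(Q)$, and write $\partial_h$ for the derivative with respect to $Q$ in the direction $h$. By the implicit function theorem, $\rho$ and $p$ are continuously differentiable on finite-dimensional affine sections of $\M$, with
\begin{equation}\label{eq:expder}
\partial_h\rho=\int h\sigma_Q,\qquad
\partial_hp=\frac{\partial_h\rho-h(p)}{Q'(p)},\qquad
\sigma_Q=\frac{(1-\beta)\one_{(0,p]}+\beta\one_{(p,1)}}{(1-\beta)p+\beta(1-p)}.
\end{equation}
Let $w>0$ be the jump of $\sigma_Q$, and put $\iota_Q=(Q-\rho(Q))\sigma_Q$. This function is continuous and strictly increasing, and integration by parts gives $\Gamma(Q,\psi)=\int\psi\iota_Q$. Away from $u=p$, we have $\partial_h\iota_Q=(h-\partial_h\rho)\sigma_Q+w(\partial_hp)\iota_Q$. Hence
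\begin{equation}\label{eq:dGamma}
\int\psi\,\partial_h\iota_Q=\int h\psi\sigma_Q+w\Psi(p)\,\partial_h\rho+w\,\partial_hp\int\psi\iota_Q .
\end{equation}

Let $\phi$ be a contraction at $p$ with slope one, and use the notation of Lemma~\ref{lem:contr}. Then $\partial_{h_0}\rho=0$ and $h_0(p)=1$, while $\Psi_j(p)=h_j(p)=0$ for $j=1,2$. By \eqref{eq:dGamma} and \eqref{eq:cancel},
\begin{equation}\label{eq:Xi}
\Xi:=\sum_{j=0}^2\Big\{\int\psi_j\,\partial_{h_j}\iota_Q+z_j\,\partial_{h_j}\rho\Big\}
=\frac w{Q'(p)}\int(\chi-\phi\sigma_Q)\iota_Q-\frac w2\int\chi^2 .
\end{equation}

\emph{Step 2: the family.} Suppose that $b_n\to0$ on a nonempty open set. By Baire's theorem, the $b_n$ are uniformly bounded on a nonempty open subset $O$ of it. Fix $Q\in O$. Take a score with $\int\chi\iota_Q>0$, and scale it down until $\int\chi\iota_Q/Q'(p)>\frac12\int\chi^2$. By Lemma~\ref{lem:exist}, we can then choose $\phi$ with $\|\phi\|_\infty$ so small that $\Xi>0$.

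Let $\mathcal H$ be the linear span of $\phi,h_0,h_1,h_2$, and put $p_g=p(Q+g)$ for small $g\in\mathcal H$. Obtain $\phi_g$ from $\phi-(p_g-p)h_0$, and $h_{0,g}$ from $h_0$, by adding the multiples of $h_1$ and $h_2$ that make their integrals over $(0,p_g)$ and $(p_g,1)$ vanish. Put $h_{j,g}=h_j$ for $j=1,2$. Then $\phi_g$ is a contraction at $p_g$ with companions $h_{j,g}$, and
\[
\partial_{\phi_g}\rho(Q+g)=0.
\]
These functions are continuously differentiable in $g$ as elements of $\mathcal H$. Lemma~\ref{lem:contr} applies to them with constants uniform in small $g$, and we mark its objects with the subscript $g$. The quantity $\Xi_g$ in \eqref{eq:Xi} is continuous in $g$. Choose a smooth probability density $\pi$ on $\mathcal H$, with compact support so small that all of this holds on it and $Q+g\in O$ and $\Xi_g>0$ there.

\emph{Step 3: the contradiction.} For every sample, $r_n(g)=R_n[Q+g]-R_n[Q]$ is convex and Lipschitz on $\mathcal H$. For almost every $g$, it is therefore almost surely differentiable at $g$. Convexity and \eqref{eq:cons} show that its bounded gradient converges in $L^2$ to that of $\rho(Q+g)$.

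For small $s>0$, the function $Q+g+s\Phi_g$ is increasing. On $\Omega_{n,g}$, Lemma~\ref{lem:contr}(a) and \ref{E2} thus give $r_n(g+s\Phi_g)\le r_n(g)$, and hence $\partial_{\Phi_g}r_n(g)\le0$. Consequently,
\begin{equation}\label{eq:three}
n\int\E\Big[\partial_{\phi_g}r_n+\sum_j(\Pn\psi_{j,g})\,\partial_{h_{j,g}}r_n+\sum_jZ_{j,g}\,\partial_{h_{j,g}}r_n\Big]\pi(g)\,\rd g\le o(1).
\end{equation}
We pass to the limit in the three parts of \eqref{eq:three}.

Since $\partial_{\phi_g}\rho=0$, the first part equals $-\int b_n(Q+g)\operatorname{div}_g(\pi(g)\phi_g)\,\rd g$. It tends to zero by dominated convergence.

In the second part, $g\mapsto\psi_{j,g}(u)$ is Lipschitz uniformly in $u$, because $\phi_g(p_g)=0$, and it is differentiable when $u\ne p_g$. Regarding $h_{j,g}$ as a vector in $\mathcal H$, put
\[
\widetilde\psi_{j,g}(u)=\operatorname{div}_g\big(\pi(g)\,\psi_{j,g}(u)\,h_{j,g}\big).
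\]
Differentiating $\int\psi_{j,g}=0$ shows that these functions have integral zero. They are thus scores, uniformly bounded and with a common compact support. Integrate by parts in $g$, apply Lemma~\ref{lem:cov} with dominated convergence, and integrate by parts again. The $j$th term becomes
\begin{align*}
-\int n\E\big[r_n(g)\,\Pn\widetilde\psi_{j,g}\big]\rd g
&\to-\iint(\iota_{Q+g}-\iota_Q)\,\widetilde\psi_{j,g}\,\rd u\,\rd g\\
&=\int\Big\{\int\psi_{j,g}\,\partial_{h_{j,g}}\iota_{Q+g}\,\rd u\Big\}\pi(g)\,\rd g .
\end{align*}

By Lemma~\ref{lem:contr}(b) and (c), the third part tends to $\int\sum_jz_{j,g}\,\partial_{h_{j,g}}\rho(Q+g)\,\pi(g)\,\rd g$.

Adding the three limits in \eqref{eq:three} gives $\int\Xi_g\,\pi(g)\,\rd g\le0$. This contradicts the choice of $\pi$ and completes the proof.
\end{proof}

\end{document}
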